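# Asymptotically Optimal Zero-Error Protocols for Synchronizing Random Files From Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice holds an $n$-bit file and Bob holds a copy with $k$ bits deleted. We give deterministic polynomial-time protocols that always restore the file, and whose communication is optimal to leading order when the file is uniformly random. For every fixed $k$, a request of constant length from Bob and one reply of $k\log n+O(1)$ bits suffice, for all but a $1/n$ fraction of files and for every deletion pattern. This meets the counting bound up to an additive constant. Without the request, the best known leading term for $k\ge2$ is $(2k-1)\log n$. For independent deletions of rate $\beta$ and long files, two messages of expected total length $(1+o(1))\,n\beta\log\frac1\beta$ suffice as $\beta\to0$. For any $k=o(n)$ adversarial deletions, $(1+o(1))\,k\log\frac nk$ bits in $O(\log\frac nk)$ messages suffice, for all but a $2/n$ fraction of files.

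## I. Introduction

Restoring $k$ deleted bits of an $n$-bit file takes about $k\log\frac nk$ bits of communication, even if the sender knows which bits were lost. This paper asks whether an efficient protocol can match that amount without such knowledge and without ever making an error.

With one message, this is the problem of constructing deletion codes. A zero-error protocol that sends at most $b$ bits on half of all files yields a $k$-deletion code of redundancy at most $b+2$. For $k=1$, the Varshamov–Tenengolts (VT) codes are optimal up to an additive constant. For fixed $k\ge2$, Levenshtein [4] placed the leading term of the optimal redundancy between $k\log n$ and $2k\log n$. The upper bound was recently made efficient [6] and lowered to $(2k-1)\log n$ [7]. A coefficient close to $k$ is attainable if the decoder may output a list or occasionally err [8], [9]. For growing $k$, efficient one-message schemes use $O(k\log^2\frac nk)$ bits deterministically [10], [11], or $O(k\log\frac nk)$ bits with a small error probability [11].

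Interaction helps. Orlitsky [5] showed that three messages attain the counting bound up to $O(\log k+\log\log n)$ extra bits, for every file, but his protocol is not computationally efficient. Venkataramanan, Narasimha Swamy and Ramchandran [3] obtained an efficient protocol for random files and random deletions by giving up both zero error and the leading constant. Tabatabaei Yazdi and Dolecek [2] extended it to a constant deletion rate $\beta$, with the bound $109\,n\beta\log\frac1\beta$.

Ni, Tauz, Gabrys and Dolecek [1] lowered the constant $109$ to $28.5$, in part by using multi-deletion codes inside the protocol. Their bound depends on an efficiency $a$, defined so that $i$ deletions in $q$ bits cost at most $i\,a\log q$ bits. They note that no known multi-deletion code has $a=1$. In their protocol, however, Bob speaks before each syndrome is sent. We show that a constant number of bits in that message is enough to reach $a=1$ on typical strings. The contributions are as follows.

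- **Optimal Multi-Deletion Correction in Two Messages:** For fixed $k$, a request whose length does not depend on $n$ is answered with $k\log n+O(1)$ bits, for almost all files and all deletion patterns. On these files, this removes one message and the $\log\log n$ term from Orlitsky's bound. To our knowledge, the result was not known even with unbounded computation.

- **Optimal Coefficient for Random Deletions:** In the model of [1], [2], the constant $28.5$ becomes $1+o(1)$ as $\beta\to0$, for $n\ge\beta^{-2}$. The protocol has two messages and zero error.

- **Optimal Coefficient for Adversarial Deletions:** With $O(\log\frac nk)$ messages, the cost is $(1+o(1))\,k\log\frac nk$ for every $k=o(n)$ and almost all files. The deletions may be chosen with full knowledge of the file and the protocol.

Correctness and polynomial running time hold for every file. The communication bounds hold for typical files or on average, and we do not claim them for the worst file.

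Several ingredients come from earlier work. The three-module architecture and the pivots are from [2], and the coarse-to-fine search follows [3]. Brakensiek, Guruswami and Zbarsky [12] cut a string at short patterns and observed that most patterns survive a few deletions; see also [13]. Their encoder does not know which patterns survive, so it pays for all of them. We also use polynomial set reconciliation [14], and our count of false matches is in the spirit of [2], [11]. The two main new steps are a request that lets Alice *find* a surviving pattern, and a decoding order in which each deletion costs one field element.

Section II gives background. Section III describes the protocols, and Section IV states and discusses their guarantees. The proofs are in the Appendix.

## II. Background

Alice holds $X\in\{0,1\}^n$ and Bob holds a subsequence $Y$ of length $n-k$. Both know $n$ and $k$, except under random deletions, where both know $n$ and $\beta$ and Bob announces $k$. The channel is noiseless, and the receiver of a message must be able to tell where it ends. A protocol is *zero-error* if Bob outputs $X$ for every such pair $(X,Y)$. Logarithms are binary, and constants in $O(\cdot)$ are absolute unless $k$ is said to be fixed.

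For the analysis, fix a set of deleted positions that turns $X$ into $Y$. The *shift* $\sigma(j)$ is the number of deleted bits before the $j$-th surviving bit, and $\sigma(0)=0$. Thus $Y[j]=X[j+\sigma(j)]$, and $\sigma$ is nondecreasing with values in $[0,k]$.

We use two known tools. The first contributes only to lower-order terms.

**Lemma 1** ([10]; [11, Theorem II.2]). *Let $1\le d\le q$. Every $q$-bit string has a sketch of $O(d\log^2\frac{2q}d)$ bits. The string can be recovered from $q$, $d$, the sketch, and any string within $d$ insertions and deletions of it. Sketching and recovery take deterministic polynomial time.*

Given $w\ge1$, define
$$B(q)=2^{Cw\lceil\log(q+2)\rceil^2}$$
for a large enough integer constant $C$. By Lemma 1, every string $x$ has an efficiently computable integer $0\le h(x)<B(|x|)$ that determines $x$ from any subsequence missing at most $w$ bits. This integer encodes $|x|$ together with the sketch, or with $x$ itself if $|x|<w$.

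For a multiset $E$ of nonzero elements of $\mathbb F_{2^m}$, define
$$\chi_d(E)=\prod_{\alpha\in E}(1+\alpha Z)\bmod Z^{d+1}.$$
This polynomial has constant term 1, so it takes $dm$ bits to send.

**Lemma 2** (cf. [14]). *If $E'\subseteq E$ and $|E\setminus E'|\le d$, then $E\setminus E'$ can be computed from $\chi_d(E)$ and $\chi_d(E')$ in deterministic time polynomial in $d$ and $m$.*

*Proof.* The quotient $\chi_d(E)/\chi_d(E')$ modulo $Z^{d+1}$ is $\prod_{\alpha\in E\setminus E'}(1+\alpha Z)$, which has degree at most $d$. Factor it. In characteristic two, both field construction and factoring take deterministic polynomial time [15], [16]. ∎

## III. Synchronization Algorithm

The protocols have three modules and a parameter $w$.

1. The Matching Module finds *sections*. A section is an interval of $Y$ together with an interval of $X$ that contains it as a subsequence and is at most $w$ bits longer. The $Y$-intervals are disjoint.
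2. The Deletion Recovery Module synchronizes a section in two messages.
3. The Error Correction Module synchronizes what is left.

For small $k$, the second module is applied directly to the whole file with $w=k$.

### A. The Matching Module

Alice does not guess an alignment. She computes lower and upper bounds on $\sigma$ that are valid for every input.

*1) Random deletions.* Set
$$D=\log\tfrac1\beta,\qquad w=\lceil 8\ln D\rceil,\qquad S=\lfloor w/(8\beta)\rfloor,\qquad P=4w.$$
For $i\ge1$, the $i$-th *pivot* consists of the positions of $Y$ in $(iS-P,\,iS+P]$. Bob sends $k$ and all pivot bits.

Alice sets $\underline\sigma(0)=0$. If $j$ is in a pivot, then $\underline\sigma(j)$ is the least $s\ge\underline\sigma(j-1)$ with $X[j+s]=Y[j]$. Otherwise $\underline\sigma(j)=\underline\sigma(j-1)$. She computes $\overline\sigma$ symmetrically from the right, starting with $\overline\sigma(|Y|+1)=k$. By induction, $\underline\sigma\le\sigma\le\overline\sigma$.

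A *cut* is a position $iS$ with $i\ge1$ and $iS+P\le|Y|$. It is *certified* if the two bounds agree there. Position $0$ also counts as a certified cut. Whenever two consecutive cuts $j<j'$ are both certified and $\sigma(j')-\sigma(j)\le w$, the intervals $(j,j']$ and $(j+\sigma(j),\,j'+\sigma(j')]$ form a section.

*2) Adversarial deletions.* Let $A$ be a large integer constant, and set
$$D=\log\tfrac nk,\qquad t=\lceil D^{1/10}\rceil,\qquad R=At^2,\qquad w=20Rt,$$
$$S=\lceil wn/k\rceil,\qquad H=\left\lceil\log\tfrac{nt}{kR}\right\rceil .$$
A *cell of height $h$* is an interval $(iR2^h,\,(i+1)R2^h]$ with $i\ge0$. For $h\ge1$, its *children* are its two halves, and its *probe* is the first $R$ positions of its right half. Distinct cells have disjoint probes, even across heights.

A probe starting at $j$ *matches* the shift $s$ if the Hamming weights of $Y[j,j+R)$ and $X[j+s,j+s+R)$ differ by at most $t$.

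Let $\mathcal A_H$ be the set of cells of height $H$ that meet $Y$. Stage $h$, for $h=H,\dots,1$, runs as follows.

1. Bob sends the weight of the probe of each cell of $\mathcal A_h$ that is contained in $Y$. Let these probes start at $j_1<\dots<j_q$.
2. Alice moves a *lower tracker* through the probes from left to right. Its value starts at $0$ and increases by $t$ whenever the current probe does not match the current value. An *upper tracker* moves from right to left, starts at $k$, and decreases by $t$ on each mismatch. Let $\ell_i$ and $u_i$ be their values on arrival at probe $i$.
3. Put $j_0=1$, $j_{q+1}=|Y|+1$, $\ell_0=0$ and $u_{q+1}=k$. The *gap* $[j_i,j_{i+1})$ is *settled* if $u_{i+1}-\ell_i\le5R$.
4. Each child of a probed cell lies in one gap. The children in unsettled gaps enter $\mathcal A_{h-1}$, and Alice announces them with two bits per probe. At most one cell of $\mathcal A_h$ overhangs the end of $Y$. Its children that meet $Y$ also enter $\mathcal A_{h-1}$.

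A position $j$ is *located* if it lies in a settled gap at some stage. Let $\underline\sigma(j)$ and $\overline\sigma(j)$ be the values $\ell_i$ and $u_{i+1}$ of the first such gap.

Alice now forms sections greedily. She takes the first located position $j$ not yet covered, and the last located position $j'\in[j,j+S)$ with $\overline\sigma(j')-\underline\sigma(j)\le w$. The intervals $[j,j']$ and $[j+\underline\sigma(j),\,j'+\overline\sigma(j')]$ form a section.

### B. The Deletion Recovery Module

To describe the module, let $X$ and $Y$ denote the two strings of one section, and let $d=|X|-|Y|\le w$.

*1) Markers and delimiters.* Take $K=2w+1$ *families* and $Q=2wK+1$ *colors*. Give each pair $(\theta,c)\in[K]\times[Q]$ a distinct binary name $e_1\cdots e_b$, where $b=\lceil\log KQ\rceil$. Define the *markers* and *delimiters*
$$p_{\theta,c}=110\,e_10\,e_20\cdots e_b0,\qquad \Pi_c=p_{1,c}\,p_{2,c}\cdots p_{K,c}.$$
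A marker contains $11$ only at its start and ends in $0$. Hence distinct marker occurrences in any string are disjoint. It follows that distinct occurrences of $\Pi_c$ are disjoint too.

Removing all markers of family $\theta$ from a string $U$ leaves possibly empty *segments*. The *type* of a segment is the pair of colors of its two neighboring markers, with $0$ for an end of $U$. Let $T_\theta(U)$ be the multiset that contains the type of each segment once for every bit of that segment. Types are identified with nonzero elements of a binary field of degree $O(\log 2w)$.

Removing all occurrences of $\Pi_c$ from $U$ leaves possibly empty *parts*. For a residue $i$ modulo $w+1$, let $W_{c,i}(U)$ count the bits in parts whose position within their part, counted from 1, is congruent to $i$.

*2) The request.* Bob sends $\chi_w(T_\theta(Y))$ for every $\theta$, and $W_{c,i}(Y)\bmod(w+1)$ for every $c$ and $i$. The request depends only on $Y$ and $w$.

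*3) The reply.* For each $\theta$, Alice computes $\chi_w(T_\theta(X))/\chi_w(T_\theta(Y))$ modulo $Z^{w+1}$. She flags both colors of every type $\alpha$ for which $1+\alpha Z$ divides the result. At most $2wK<Q$ colors are flagged, and she picks an unflagged color $c$.

Lemma 3 in the Appendix shows that $\Pi_c$ cuts the two strings into equally many parts $x_0,x_1,\dots$ and $y_0,y_1,\dots$, with each $y_z$ a subsequence of $x_z$. Therefore
$$d_i:=W_{c,i}(X)-W_{c,i}(Y)=\#\{(z,l):\ |y_z|<l\le|x_z|,\ \ l\equiv i \bmod (w+1)\}.\tag{1}$$
These $w+1$ numbers are nonnegative and sum to $d\le w$. So Alice can compute them from the request, and she can pick a residue $\rho\in\{0,\dots,w\}$ with $d_\rho=0$.

Write the length of a part as $\rho+(w+1)g+e$ with $g\in\mathbb Z$ and $0\le e\le w$. Call $g$ its *class* and $e$ its *level*. Since $d_\rho=0$, the parts $x_z$ and $y_z$ have the same class $g_z$. Given $c$ and $\rho$, both parties can therefore compute
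$$B_z=B\big(\rho+(w+1)g_z+w\big),\qquad m=\Big\lceil\log\Big(1+\sum_zB_z\Big)\Big\rceil .$$
The *label* of $x_z$ is the integer $1+B_0+\dots+B_{z-1}+h(x_z)$, read in binary as a nonzero element of $\mathbb F_{2^m}$. It determines $z$ and $h(x_z)$.

Let $E_e$ be the set of labels of the parts of $X$ at level $e$. Alice sends $c$, $\rho$, the numbers $d_i$, and
$$\chi_{d_{\rho+e}}(E_e),\qquad e=1,\dots,w.$$
These polynomials contain exactly $d$ field elements in total.

*4) Decoding.* Bob recovers $E_w,E_{w-1},\dots,E_1$ in this order. Deletions only lower the level of a part. So once the higher levels are decoded, he knows which of his own parts at the current level are undamaged, and Lemma 2 gives the remaining labels.

*5) Regular sections.* Let $L=|\Pi_c|=O(w\log2w)$ and $G=L2^L$. A substring of length $\nu G$ is a *$\nu$-bad window* if some delimiter does not occur in it. A section is *regular* if its $X$-interval contains no $\nu$-bad window. We take
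$$\nu=\lceil w+\ln((S+w)Q)\rceil\ \text{ for random deletions},\qquad \nu=\lceil4\ln(2QGSn/k)\rceil\ \text{ for adversarial deletions}.$$
After the Matching Module, Alice announces the endpoints of the regular sections and replies only for these.

For random deletions, Bob's first message already includes a request for every interval between consecutive cuts, so two messages suffice in all. For adversarial deletions, he sends the requests after her announcement.

### C. The Error Correction Module

The first two modules never produce a wrong bit, but they may leave part of the file uncovered. Let $X'$ and $Y'$ be what remains of the two files after the intervals of all regular sections are removed.

Alice appends to her last message the sketch of $X'$ from Lemma 1, with distance parameter $k'$. Here $k'=|X'|-|Y'|$ for random deletions and $k'=2k$ for adversarial deletions. She sends nothing if $k'=0$, and she sends $X'$ itself if $k'>|X'|$. Bob recovers $X'$ from $Y'$ and fills in the uncovered positions.

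## IV. Analysis and Discussion

The protocols in Theorems 1–3 are deterministic and zero-error. They run in time polynomial in $n$, with an exponent independent of $k$ and $\beta$.

**Theorem 1.** *Let $1\le k\le n$. There is a two-message protocol for $k$ deletions in which Bob sends $O(k^3\log 2k)$ bits. For all but a $1/n$ fraction of files $X$, and for every subsequence $Y$ of length $n-k$, Alice's reply has at most*
$$k\log n+O(k^4\log^2 2k)$$
*bits.*

**Theorem 2.** *Let $0<\beta\le1/4$ and $n\ge\beta^{-2}$. Let $X$ be uniform, and let each bit be deleted independently with probability $\beta$. There is a two-message protocol whose expected total communication is at most*
$$n\beta\log\tfrac1\beta+O\Big(n\beta\big(\log\log\tfrac1\beta\big)^4\Big).$$

**Theorem 3.** *Let $1\le k\le n$. There is a protocol for $k$ deletions with at most $2\log\frac nk+2$ messages. For all but a $2/n$ fraction of files $X$, and for every subsequence $Y$ of length $n-k$, its total communication is at most*
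$$k\log\tfrac nk+O\Big(k\big(\log\tfrac{2n}k\big)^{0.91}\Big).$$

Restricting to typical files does not lower the optimum. The following is a form of the standard counting bound [3], [4].

**Theorem 4.** *Let $1\le k\le n/12$ and $\delta>0$. Consider any deterministic zero-error protocol for $k$ deletions, with any number of messages. All but a $\delta+e^{-\Omega(n)}$ fraction of files have a subsequence of length $n-k$ on which it sends more than $k\log\frac nk-k-\log\frac2\delta$ bits.*

Thus Theorem 1 is optimal up to an additive constant for each fixed $k$, just as VT codes are for $k=1$. Theorem 3 is optimal to leading order for every $k=o(n)$. In the model of Theorem 2, the conditional entropy $H(X\mid Y)/n$ tends to $\beta\log\frac1\beta+O(\beta)$ [17], so that theorem is optimal to leading order as $\beta\to0$.

For comparison, the bound of [1] is $r\,n\beta\log\frac1\beta$, with redundancy coefficient
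$$r=2\,\frac{s+1}s\left(\frac{2^w}{2^w-1}\,c+a+2\right)$$
in the notation of that paper. For its choice $c=3$, this exceeds $12$ for every segment length multiplier $s$, even with ideal codes. Theorem 2 gives
$$r=1+O\!\left(\frac{(\log\log(1/\beta))^4}{\log(1/\beta)}\right).$$

The running time is polynomial on every input. There are polynomially many markers and delimiters, at most $n/R$ probes, and the labels have $O(w\log^2(n+w))$ bits. The remaining work is covered by Lemmas 1 and 2. The constants in the lower-order terms are large, so we make no claim about practical file lengths.

## Conclusion

For a random file, one short request closes the gap between the cost of correcting a fixed number of deletions and the counting bound. Combined with alignment bounds that are always valid, it gives efficient zero-error synchronization with the optimal leading constant, for both random and adversarial deletions of small rate. We leave open whether the same bounds hold for every file, whether two messages suffice in Theorem 3, and what happens when insertions and deletions are mixed.

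## Appendix

Appendix A analyzes the Deletion Recovery Module and proves Theorem 1. Appendices B and C add the other two modules and prove Theorems 2 and 3. Appendix D proves Theorem 4.

### A. Proof of Theorem 1

We use the notation of Section III-B. An occurrence of a word in $X$ is *intact* if none of its bits is deleted. An occurrence in $Y$ is *intact* if its bits come from consecutive positions of $X$. A word is *preserved* if all its occurrences in both strings are intact. The occurrences of a preserved word in $X$ and in $Y$ correspond one to one, in order.

**Lemma 3.** *The delimiter $\Pi_c$ chosen by Alice is preserved. Hence it cuts $X$ and $Y$ into equally many parts, and each $y_z$ is a subsequence of $x_z$.*

*Proof.* Marker occurrences are disjoint. So a deleted bit lies in at most one marker occurrence of $X$, and it falls between two bits of at most one marker occurrence of $Y$. Each deletion therefore spoils at most two families. Since $K>2w$, there is a family $\theta^*$ all of whose markers are preserved.

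For this family, the segments of $X$ and $Y$ correspond and have equal types. Every deleted bit lies in a segment. Hence $T_{\theta^*}(Y)\subseteq T_{\theta^*}(X)$, and the difference lists, for each deleted bit, the type of its segment. By the proof of Lemma 2, Alice flags both colors of every $\theta^*$-segment that contains a deletion.

Since $c$ is unflagged, neither segment adjacent to an occurrence of $p_{\theta^*,c}$ contains a deletion. The block formed by that marker and its two adjacent segments is thus intact in both strings.

Now take any occurrence of $\Pi_c$ in either string. It is tiled by markers, so it overlaps no other marker. Exactly one of its markers belongs to family $\theta^*$, and that marker has color $c$. The occurrence therefore lies inside one of the intact blocks. ∎

Alice never needs to know which family is $\theta^*$.

**Lemma 4.** *Bob recovers $X$.*

*Proof.* The class of a length increases exactly at the lengths congruent to $\rho$. By (1) and $d_\rho=0$, the parts $x_z$ and $y_z$ have the same class. Writing $\operatorname{lev}$ for the level, we get $\operatorname{lev}(x_z)\ge\operatorname{lev}(y_z)$, with equality only if $x_z=y_z$. Equation (1) also gives
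$$d_{\rho+e}=\#\{z:\ \operatorname{lev}(y_z)<e\le\operatorname{lev}(x_z)\},\qquad 1\le e\le w.\tag{2}$$

Suppose Bob knows all pairs $(z,x_z)$ with $\operatorname{lev}(x_z)>e$. This is vacuous for $e=w$. Every other index $z$ with $\operatorname{lev}(y_z)=e$ has $x_z=y_z$, so he can compute its label. These labels form a subset $E'\subseteq E_e$.

Each remaining element of $E_e$ belongs to an index with $\operatorname{lev}(y_z)<e=\operatorname{lev}(x_z)$. By (2), there are at most $d_{\rho+e}$ of them, so Lemma 2 recovers them. Each gives $z$ and $h(x_z)$, and hence gives $x_z$ from $y_z$. Bob now knows all pairs with $\operatorname{lev}(x_z)\ge e$.

After the step $e=1$, every remaining part has level $0$ and satisfies $x_z=y_z$. ∎

It remains to bound the label length $m$. Call an $n$-bit string *rich*, for the parameter $w$, if for every integer $\nu\ge1$ it has at most $2nQGe^{-\nu/4}$ windows that are $\nu$-bad.

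**Lemma 5.** *In a uniform $n$-bit string, a given window of length $\nu G$ is $\nu$-bad with probability at most $Qe^{-\nu}$. The string is rich with probability at least $1-1/n$.*

*Proof.* The window contains $\nu2^L$ disjoint blocks of length $L$. It misses a given delimiter with probability at most $(1-2^{-L})^{\nu2^L}\le e^{-\nu}$. A union bound over the delimiters gives the first claim.

The number of $\nu$-bad windows thus has mean at most $nQe^{-\nu}$. Disjoint windows are independent, so its variance is at most $2\nu G\cdot nQe^{-\nu}$. By Chebyshev's inequality, it exceeds $2nQGe^{-\nu/4}$ with probability at most
$$\frac{2\nu G\,nQe^{-\nu}}{(nQG)^2e^{-\nu/2}}=\frac{2\nu e^{-\nu/2}}{nQG}.$$
The sum over $\nu$ is at most $8/(nQG)\le1/n$. ∎

**Lemma 6.** *The request has $O(w^3\log2w)$ bits and the reply has $dm+O(w\log2w)$ bits. Moreover:*

*(a) if $X$ is rich, then $m\le\log|X|+O(w^3\log^22w)$;*

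*(b) if $X$ has no $\nu$-bad window, then $m\le\log(|X|+1)+O(w\log^2(\nu G))$.*

*Proof.* The request consists of $Kw+Q(w+1)$ items of $O(\log2w)$ bits each. The reply consists of $w+3$ such items and $d$ elements of $\mathbb F_{2^m}$. Also, $B_z\le B(|x_z|+w)$.

A part contains no occurrence of $\Pi_c$. In case (b), every part is therefore shorter than $\nu G$. There are at most $|X|+1$ parts, which proves (b).

For (a), put $n=|X|$. If $\nu\ge1$, each part with length in $[\nu G,(\nu+1)G)$ contains its own $\nu$-bad window. At most $n+1$ parts are shorter than $G$. Hence
$$\sum_zB_z\le2nQG\sum_{\nu\ge0}e^{-\nu/4}\,B\big((\nu+1)G+w\big).$$
Since $\log G=O(w\log2w)$ and $\log^2(\nu+2)=O(\sqrt{\nu+1})$,
$$\log B\big((\nu+1)G+w\big)=O\big(w^3\log^22w+w\sqrt{\nu+1}\big)\le O(w^3\log^22w)+\nu/8 .$$
The series $\sum_\nu e^{-\nu/4}2^{\nu/8}$ converges, which proves (a). ∎

Theorem 1 follows from Lemmas 3–6 with $w=d=k$. ∎

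### B. Proof of Theorem 2

We may assume that $\beta$ is below a small absolute constant, since otherwise Alice can send $X$. In particular, $S\ge2P$. Also $e^{-w}\le D^{-8}$ and $w\beta=O(D^{-8})$.

The $X$-intervals of the sections are disjoint, and the surviving bits of each one form exactly its $Y$-interval. So $Y'$ is a subsequence of $X'$. By Lemmas 1 and 4, the protocol is correct on every input.

Continue the deletion process beyond position $n$. The increments $\gamma_j=\sigma(j)-\sigma(j-1)$ are then independent, with $\Pr[\gamma_j=i]=\beta^i(1-\beta)$, and $k\le\sigma(|Y|+1)$. Put $\Delta_i=\sigma(iS)-\sigma((i-1)S)$. Since $\mathbb E\,e^{\gamma_j}=\frac{1-\beta}{1-e\beta}\le e^{2\beta}$, we have
$$\mathbb E\,e^{\Delta_i}\le e^{w/4},\qquad \mathbb E\,\Delta_i^2=O(w^2).\tag{3}$$

*1) The Matching Module.*

**Lemma 7.** *For each $i\ge1$, the probability that $iS$ is a cut and is not certified is at most $2P\beta+4e^{-w}$.*

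*Proof.* Condition on the deletion pattern. For a pivot position $j$, define $\xi_j$ as follows. If $\sigma(j)>\underline\sigma(j-1)$, then $\xi_j$ indicates the event $Y[j]\ne X[j+\underline\sigma(j-1)]$. Otherwise $\xi_j=Y[j]$.

In both cases $\xi_j$ is the bit $X[j+\sigma(j)]$ or its complement, and the choice depends only on earlier bits of $X$. So these variables are independent fair bits, whatever the deletion pattern. Put $\xi_j=0$ outside the pivots.

The lag $\lambda(j)=\sigma(j)-\underline\sigma(j)$ satisfies the queueing recursion
$$\lambda(j)\le\max\{0,\ \lambda(j-1)+\gamma_j-\xi_j\},\qquad\lambda(0)=0.$$
Hence $\lambda(iS)>0$ implies that $\sum_{l=j}^{iS}(\gamma_l-\xi_l)>0$ for some $j\le iS$.

Except with probability $2P\beta$, all $\gamma_l$ in pivot $i$ vanish. In that case $j\le iS-P$. Let $b\ge1$ satisfy $j\in((i-b)S,\,(i-b+1)S]$. The $\gamma$ terms sum to at most $\Delta_{i-b+1}+\dots+\Delta_i$. The $\xi$ terms include the left half of pivot $i$ and the right halves of the previous $b-1$ pivots, which are $bP$ fair bits.

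By (3) and Markov's inequality for the exponential, the sum of these $\Delta$'s exceeds the sum of these bits with probability at most
$$e^{bw/4}\left(\frac{1+e^{-1}}2\right)^{4bw}\le e^{-bw}.$$
The sum over $b$ is at most $2e^{-w}$.

The upper lag $\lambda'=\overline\sigma-\sigma$ satisfies $\lambda'(|Y|+1)\le0$ and
$$\lambda'(j)\le\max\{0,\ \lambda'(j+1)+\gamma_{j+1}-\xi'_j\},$$
where the fair bits $\xi'_j$ are defined by reading $X$ from the right. Repeat the argument with the right half of pivot $i$ and the left halves of later pivots. On the same event that $\gamma$ vanishes in pivot $i$, it gives $\lambda'(iS+1)=0$ except with probability $2e^{-w}$. Then $\lambda'(iS)=0$, because $\gamma_{iS+1}=0$. ∎

There are at most $n/S=O(n\beta/w)$ cuts other than $0$. The pivots cost $O(n\beta)$ bits. Announcing $k$, the regular sections, and the shifts at their ends costs $O(k+n/S+1)$ bits, using unary differences. So this module sends $O(n\beta)$ bits in expectation.

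*2) The Deletion Recovery Module.* Here $\nu=O(D)$ and $w=\Theta(\log D)$, so $\log(\nu G)=O(w\log w)$. A section has at most $S+w$ bits. By Lemma 6(b), each regular section has $m\le D+O(w^3\log^2w)$. The length differences of the sections sum to at most $k$. The expected cost, including all requests, is at most
$$n\beta\big(D+O(w^3\log^2w)\big)+\frac nS\,O(w^3\log w)=n\beta D+O(n\beta\log^4D).$$

*3) The Error Correction Module.* The interval ending at a cut $iS$ fails to be a regular section only in one of three cases:

- one of its two cuts is not certified;
- $\Delta_i>w$;
- $\Delta_i\le w$ and its $X$-interval contains a $\nu$-bad window.

By Lemma 7, (3) and Lemma 5, these cases have probabilities $O(D^{-8})$, at most $e^{-3w/4}\le D^{-6}$, and at most $(S+w)Qe^{-\nu}\le e^{-w}$. By Cauchy–Schwarz, the interval contributes $O(wD^{-3})$ to $\mathbb E\,k'$.

Fewer than $S+P$ bits survive after the last cut. Reading $X$ from the right shows that the expected number of deletions there is at most $(S+P)\beta/(1-\beta)=O(w)$. Since $n\beta\ge2^D$,
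$$\mathbb E\,k'=O(n\beta D^{-3}+w)=O(n\beta D^{-3}).$$
The function $v\mapsto v\log^2(8n/v)$ is increasing and concave on $[0,n]$. By Lemma 1 and Jensen's inequality, the sketch has expected length $O(n\beta D^{-3}\cdot D^2)=O(n\beta)$.

Adding the three modules proves Theorem 2. ∎

### C. Proof of Theorem 3

If $D$ is below a large absolute constant, Alice sends $X$, which costs $O(k)$ bits. Otherwise $t\ge2$ and $D/2\le H\le D$. Note that $w=\Theta(D^{0.3})$, so
$$w^3\log^2w=O(D^{0.91}).\tag{4}$$
If $k\le w$, Theorem 1 gives the cost $kD+k\log k+O(kw^3\log^2w)$, which suffices. So assume $k>w$.

The protocol then has two messages per stage, with the sections announced in the last of these, followed by the requests and the replies. This is $2H+2$ messages.

*1) The Matching Module.* We use the following observation. Suppose that the values of $\sigma$ on the probe starting at $j$ all lie in $[s,s+\tau]$, or all lie in $[s-\tau,s]$. Then the source positions of the probe and the window $[j+s,j+s+R)$ are two $R$-subsets of an interval of $R+\tau$ positions. Therefore
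$$\big|\operatorname{wt}Y[j,j+R)-\operatorname{wt}X[j+s,j+s+R)\big|\le\tau.\tag{5}$$

**Lemma 8.** *On every input and at every stage, $\ell_i\le\sigma\le u_i$ throughout probe $i$, and each tracker has at most $k/t$ mismatches.*

*Proof.* We have $\sigma\ge\ell_1=0$. Suppose $\sigma\ge\ell_i$ on probe $i$, and the probe does not match $\ell_i$. By (5), $\sigma$ exceeds $\ell_i+t$ somewhere on the probe, and hence at all later positions. So the tracker remains a lower bound, and it never exceeds $k$. The upper tracker is symmetric. ∎

Consequently, every located position satisfies
$$\underline\sigma(j)\le\sigma(j)\le\overline\sigma(j)\le\underline\sigma(j)+5R.\tag{6}$$
In particular, the sections are valid on every input. Every position outside the cells of $\mathcal A_0$ is located: the highest cell that contains it and belongs to none of the sets $\mathcal A_h$, among heights at most $H$, lies in a settled gap.

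**Lemma 9.** *Let $M=\sum_{h=0}^H|\mathcal A_h|$ and $M_0=40(H+1)k/t$. For all but a $1/n$ fraction of files, $M\le M_0$ for every deletion pattern.*

*Proof.* Call probe $i$ of a stage *loose* if $\ell_i$ or $u_i$ differs from $\sigma(j_i)$ by more than $2R$. Call it *false* if both of the following hold:

- $\sigma$ increases by at most $t$ across the probe;
- the probe matches a value $s\in\{\ell_i,u_i\}$ with $|s-\sigma(j_i)|>2R$.

Let $F_h$ count the false probes at stage $h$, and let $F=\sum_hF_h$.

*A long run has many false probes.* A loose probe that is not false either causes a mismatch or has $\sigma$ increasing by more than $t$ across it. So stage $h$ has at most $3k/t+F_h$ loose probes.

A gap between two probes that are not loose is settled, unless $\sigma(j_{i+1})-\sigma(j_i)>R$. That happens at most $k/R$ times. There are two end gaps, and each gap contains at most two children of probed cells. Including the overhanging cell,
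$$|\mathcal A_{h-1}|\le2+2\Big(2+\frac kR+2\Big(\frac{3k}t+F_h\Big)\Big)\le\frac{20k}t+4F_h .$$
Also $|\mathcal A_H|\le k/t+1$. Summing gives $M\le M_0/2+4F$. Hence $M>M_0$ implies $F>M/8$.

*Each false probe is a coincidence in $X$.* For a probe starting at $j$, put $s^*=t\lfloor\sigma(j)/t\rfloor$. If the probe is false, fix a value $s$ that witnesses this, and define
$$I=[j+s^*,\,j+s^*+R),\qquad J=[j+s,\,j+s+R).$$
On the probe, $\sigma$ lies in $[s^*,s^*+2t]$. By (5) and the match,
$$|\operatorname{wt}X[I]-\operatorname{wt}X[J]|\le3t.\tag{7}$$
The intervals $I$ and $J$ are disjoint, since $|s-s^*|>2R-t\ge R$. The intervals $I$ of different false probes are also disjoint, across all stages, because the probes are disjoint and $s^*$ is nondecreasing in $j$.

*Few systems of intervals can arise.* The pairs $(I,J)$ of a run with a given $M>M_0$ are determined by the following record.

- The sets $\mathcal A_h$. Two bits per cell specify them, giving at most $4^M$ choices.
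- For each probe, the two comparison outcomes, and whether it is false and for which tracker. This gives at most $12^M$ choices.
- The values $s^*$ of all probes. In order of position they form a nondecreasing sequence of multiples of $t$ in $[0,k]$, giving at most $2^{M+k/t}\le4^M$ choices.

So at most $2^{8M}$ records arise, over all files and all deletion patterns.

*Each system is unlikely.* Fix one such record, and let $X$ be uniform. Join two of its pairs if the interval $J$ of one meets the interval $I$ of the other. Each $J$ meets at most two intervals $I$, so this graph has at most $2F$ edges. By Turán's theorem, it has an independent set of at least $F/5>M/40$ pairs.

Condition on all bits outside the intervals $I$ of these pairs. Their intervals $J$ are then fixed. The weights of their intervals $I$ are independent binomial variables, each with point probabilities at most $R^{-1/2}$. So (7) holds for all of them with probability at most
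$$\left(\frac{6t+1}{\sqrt R}\right)^{M/40}\le\left(\frac7{\sqrt A}\right)^{M/40}\le2^{-9M},$$
provided $A$ is a large enough constant.

A union bound over records and over $M>M_0$ gives probability at most $2^{1-M_0}$. Since $k\ge t$ and $D\ge t$,
$$M_0\ge20Dk/t\ge10D+10k\ge1+\log n,$$
so this probability is at most $1/n$. ∎

Next we count the sections. Let $j$ and $j''$ be the starts of consecutive sections. By the greedy rule and (6), either $j''-j\ge S$ or $\sigma(j'')-\sigma(j)>w-10R\ge w/2$. So on every input, the number $N$ of sections satisfies
$$N\le1+\frac nS+\frac{2k}w\le\frac{4k}w,\qquad\text{and hence}\qquad10RN\le\frac{2k}t\le k.\tag{8}$$

For the cost bounds below, assume that $X$ is rich and satisfies Lemma 9. This excludes at most a $2/n$ fraction of files.

The probes and Alice's answers cost $O(M_0\log R)=O(kD^{0.9}\log D)$ bits.

Alice announces the endpoints and shift bounds of the regular sections by successive differences, using $O(\log(|v|+2))$ bits for a difference $v$. By (6) and (8), there are $O(k/w)$ differences, and their absolute values sum to $O(n)$. By concavity, the cost is $O(\frac kw\log\frac{nw}k)=O(kD/w)$.

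*2) The Deletion Recovery Module.* Here $\nu=O(D)$, so $\log(\nu G)=O(w\log w)$. By Lemma 6(b), each regular section has $m\le D+O(w^3\log^2w)$. By (6) and (8), the length differences of the sections sum to at most $k+10RN\le k+2k/t$. Using (4), the total cost is at most
$$\Big(k+\frac{2k}t\Big)\big(D+O(w^3\log^2w)\big)+N\cdot O(w^3\log w)=kD+O(kD^{0.91}).$$

*3) The Error Correction Module.* The *core* of a section $[j,j']$ is the interval $[j+\sigma(j),\,j'+\sigma(j')]$ of $X$. Cores are disjoint. By (6), the $X$-interval of a section extends its core by at most $5R$ on each side.

Let $X''$ be $X$ with the cores of the regular sections removed. Then $Y'$ is obtained from $X''$ by at most $k$ deletions, and $X'$ is obtained from $X''$ by at most $10RN\le k$ deletions. So $X'$ and $Y'$ are within distance $2k$ on every input. This proves that the protocol is zero-error.

It remains to bound $|X'|$. A $\nu$-bad window is longer than $10R$. If it lies in the $X$-interval of a section, then its $(5R+1)$-th position lies in that section's core. So each bad window makes at most one section irregular.

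By richness and the choice of $\nu$, there are at most $k/S$ bad windows. The irregular sections therefore cover at most $k$ positions of $Y$. At most $RM_0$ positions are not located, and every located position is in a section. Hence
$$|X'|\le|Y'|+k\le RM_0+2k=O(kDt).$$
By Lemma 1, the last sketch has $O(k\log^2D)$ bits.

Adding the three modules gives $kD+O(kD^{0.91})$, which proves Theorem 3. ∎

### D. Proof of Theorem 4

A string with $v$ runs has at least $\binom{v-k+1}k$ distinct subsequences of length $n-k$ (see [4] and [3, Fact 1]). All but an $e^{-\Omega(n)}$ fraction of files have at least $n/3$ runs. Since $k\le n/12$, each of these files has at least $(n/4k)^k$ such subsequences.

Put $b=k\log\frac nk-k-\log\frac2\delta$. For a fixed $Y$, the transcript determines Bob's output. So at most $2^{n-k}\cdot2^{b+1}$ pairs $(X,Y)$ cost at most $b$ bits. Among the files with at least $n/3$ runs, the number that cost at most $b$ bits on all their subsequences is therefore at most
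$$2^{n-k+b+1}\left(\frac{4k}n\right)^k=\delta\,2^n.\qquad∎$$
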